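# Exact high-energy sensing limits for bosonic dephasing channels with forbidden phases

Claude

*Autonomous unpublished manuscript*

**Abstract.** With unlimited probe energy, two bosonic dephasing channels are exactly as distinguishable as their phase densities $p$ and $q$. If $p$ allows phases that $q$ forbids, the error exponent of asymmetric discrimination is then infinite. We ask how fast it diverges with the mean photon number $E$ per channel use. Assuming that $q$ is supported on finitely many arcs and is positive almost everywhere on them, we prove that the growth is linear and find its exact slope as $E\to\infty$. The result covers all adaptive strategies and every transmissivity $\eta\in(0,1]$ shared by the two channels. Without loss, the slope has a closed form. With loss, it is the mean arrival time of a Hele-Shaw flow in the hyperbolic plane, multiplied by $1-\eta$. In both cases, the two-mode squeezed vacuum is an optimal probe to leading order in $E$.

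## I. Introduction

A bosonic dephasing channel (BDC) rotates a mode of light by a random angle. If the angle has density $p$ on the circle, the channel is

$$
\mathcal D_p(\rho):=\int_{-\pi}^{\pi}d\phi\,p(\phi)\,e^{-i\hat n\phi}\rho\,e^{i\hat n\phi},\tag{1}
$$

where $\hat n$ counts photons. Lami and Wilde found its quantum and private capacities [1]. Huang, Lami, and Wilde then showed that a probe of unbounded energy reads off the angle, so that the optimal exponent for asymmetric discrimination of $\mathcal D_p$ and $\mathcal D_q$ is the classical relative entropy $D(p\|q)$ [2]. In that setting coherent states suffice, adaptivity does not help, and photon loss changes nothing.

This answer is $+\infty$ for some of the simplest pairs of channels. Suppose that $q$ describes phase jitter confined to a known range, while $p$ sometimes leaves that range. One exact reading of a forbidden phase would rule out $q$. A probe of finite energy gives no exact reading, and so the test is limited by its supply of photons. How much evidence against $q$ does each photon provide?

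We answer this question in the high-energy limit. Throughout, $q$ is positive almost everywhere on a finite union of arcs and zero elsewhere, and both channels are followed by the same pure loss. We determine:

1. the optimal exponent per photon in the asymmetric setting, for every $p$;
2. its explicit form when $p$ barely leaves the support of $q$, which shows that any fixed loss changes the scaling;
3. the optimal exponent per photon in the symmetric setting, when $p$ is of the same type as $q$ and their supports are disjoint.

The closest earlier work is that of Huang, Lami, Singh, and Wilde [3]. They bound the energy-constrained adaptive exponent by a Belavkin–Staszewski channel divergence, and they evaluate their bounds numerically for wrapped normal densities at low energy. Energy-constrained bounds in the symmetric setting appear in [4]. For noiseless phase estimation with a hard cutoff on the generator, optimal tail exponents are given in [5, 6]. None of these works determines the growth rate studied here.

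The functions in our answer have relatives elsewhere. The lossless rate is the circle version of the coefficient that Casini and Huerta found in the local part of a free-fermion modular Hamiltonian [7], and our converse resembles the Bekenstein-type bounds of quantum field theory [8]. With loss, the problem involves exponentially small eigenvalues of Toeplitz operators. Finski described such eigenvalues through Mabuchi geodesics, for bounded symbols on compact manifolds [9], and Ross and Witt Nyström linked the underlying Monge–Ampère equation to Hele-Shaw flow [10]. These works suggested the form of our lossy rate. Our symbols are measures on curves in a noncompact space, and we prove the estimates that we need directly.

Section II sets up the problem, Section III states the results, and Section IV gives examples. Sections V and VI prove optimality and attainability without loss, and Section VII does both with loss. Section VIII concludes. The appendices contain the potential-theoretic lemmas and the proofs of items 2 and 3.

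## II. Quantum channel discrimination at finite energy

Fix $\eta\in(0,1]$, and let $\mathcal L_\eta$ be the pure-loss channel of transmissivity $\eta$. The null hypothesis is $\mathcal L_\eta\circ\mathcal D_p$, and the alternative is $\mathcal L_\eta\circ\mathcal D_q$.

An adaptive strategy calls the unknown channel $n\geq1$ times. It keeps a quantum memory, applies arbitrary channels between calls, and ends with a measurement $(Q_0,Q_1)$. We say that it *accepts* on outcome $Q_0$. Let $\alpha$ be the probability of not accepting under $p$, and let $\beta$ be the probability of accepting under $q$.

Let $N_p$ and $N_q$ denote the mean input photon number, summed over the $n$ calls, under the two hypotheses. As in [3], the energy constraint is $N_p,N_q\leq nE$. The asymmetric and symmetric exponents are

$$
Z_n(\varepsilon,E):=\sup\Big\{-\frac1n\ln\beta:\alpha\leq\varepsilon\Big\},\qquad
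C_n(E):=\sup\Big\{-\frac1n\ln\frac{\alpha+\beta}{2}\Big\},\tag{2}
$$

with the suprema taken over strategies that obey the constraint.

We call $q$ *arc-supported* if it vanishes outside a finite union $K$ of closed arcs of positive length and is positive almost everywhere on $K$. No continuity or boundedness is assumed. We write $\Delta(\phi)$ for the angular distance from $\phi$ to $K$, and $\mathbb D$ for the open unit disc.

## III. Main results

### A. The rate per photon

To each phase $\phi$ we attach a rate $\kappa_\eta(\phi)$, which depends on $q$ only through $K$. Without loss, it is

$$
\kappa_1(\phi):=\frac1{W_K(\phi)},\qquad
W_K(\phi):=\int_K\frac{d\theta}{2\pi}\,\frac1{|e^{i\theta}-e^{i\phi}|^2}.\tag{3}
$$

On $K$ the integral diverges and $\kappa_1=0$. If the gaps of $K$ are the arcs $(a_j,b_j)$, then for $\phi\notin K$,

$$
\kappa_1(\phi)=4\pi\Big[\sum_j\Big(\cot\frac{\phi-a_j}{2}-\cot\frac{\phi-b_j}{2}\Big)\Big]^{-1}.\tag{4}
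$$

In particular, $\kappa_1$ is continuous on the circle.

For $\eta<1$, set

$$
z_\phi:=\sqrt\eta\,e^{-i\phi},\qquad \Gamma:=\{z_\theta:\theta\in K\},\qquad \Phi(z):=-\ln(1-|z|^2).
$$

For $s\geq0$, let $\mathcal U_s$ be the set of subharmonic functions $u$ on $\mathbb D$ such that $u\leq\Phi$ everywhere and $u\leq\Phi-s$ on $\Gamma$. Define

$$
v_s:=\Phi-\sup_{u\in\mathcal U_s}u,\qquad
\tau(z):=\sup\{s\geq0:v_s(z)=0\},\qquad
\kappa_\eta(\phi):=(1-\eta)\,\tau(z_\phi).\tag{5}
$$

This obstacle problem is the standard weak formulation of Hele-Shaw flow [11, 12]. Give $\mathbb D$ the hyperbolic metric of curvature $-1$, whose area element is $\nabla^2\Phi\,d^2z$, and let fluid spread from the arcs $\Gamma$, held at unit pressure. The wet region at time $s$ is $\{v_s>0\}$, and $\tau(z)$ is the time at which the fluid reaches $z$. Our proofs use only the definition (5).

For every $\eta\in(0,1]$, the function $\kappa_\eta$ is bounded and vanishes exactly on $K$ (see Appendix A for $\eta<1$). Hence

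$$
R_\eta(p\|q):=\int_{-\pi}^{\pi}d\phi\,p(\phi)\,\kappa_\eta(\phi)\tag{6}
$$

is finite, and it is positive exactly when $p$ has mass outside $K$.

### B. Asymmetric hypothesis testing

The two-mode squeezed vacuum with $E$ photons per mode is

$$
\sqrt{1-r^2}\sum_{m\geq0}r^m|m,m\rangle,\qquad r^2=\frac{E}{E+1}.\tag{7}
$$

Let $\rho_p^E$ and $\rho_q^E$ be the states obtained by sending its second mode through the two channels.

**Theorem 1.** *Let $\eta\in(0,1]$, let $p$ be any probability density, and let $q$ be arc-supported.*

*(a) For every $\delta>0$ there is a constant $C$, depending only on $\delta,\eta,p,q$, such that every adaptive strategy with $n$ calls and $\alpha<1$ satisfies*

$$
(1-\alpha)\ln\frac1\beta\leq\big(R_\eta(p\|q)+\delta\big)N_p+Cn.\tag{8}
$$

*(b) The two-mode squeezed vacuum satisfies*

$$
\liminf_{E\to\infty}\frac1E\,D(\rho_p^E\|\rho_q^E)\geq R_\eta(p\|q).\tag{9}
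$$

*(c) For every $\varepsilon\in(0,1)$,*

$$
\lim_{E\to\infty}\liminf_{n\to\infty}\frac{Z_n(\varepsilon,E)}E
=\lim_{E\to\infty}\limsup_{n\to\infty}\frac{Z_n(\varepsilon,E)}E
=\frac{R_\eta(p\|q)}{1-\varepsilon}.\tag{10}
$$

Thus $R_\eta(p\|q)$ is the optimal slope for vanishing type I error. The factor $1/(1-\varepsilon)$ arises because only the mean energy is constrained.

Part (c) follows from the other two parts. Part (a) gives the upper bound. For the lower bound, fix $\varepsilon'<\varepsilon$. With probability $\varepsilon'$, send vacuum and do not accept. Otherwise send $n$ copies of (7) with energy $E'=E/(1-\varepsilon')$. The quantum Stein lemma [13] provides tests on these copies with vanishing type I error and any exponent below $D(\rho_p^{E'}\|\rho_q^{E'})$. Its direct part extends to infinite dimension by truncation and lower semicontinuity of $D$. Now apply (b) and let $\varepsilon'\uparrow\varepsilon$.

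Near an endpoint of $K$, the lossy rate is explicit as well.

**Proposition 2.** *Fix $\eta$ and an arc-supported $q$ whose support $K$ is not the whole circle. As $\Delta=\Delta(\phi)\downarrow0$,*

$$
\kappa_1(\phi)\sim2\pi\Delta,\qquad\qquad
\kappa_\eta(\phi)\sim\frac{\pi^2}{2}\,\frac{\eta}{1-\eta}\,\Delta^2\quad(\eta<1).\tag{11}
$$

The first relation follows from (4). The second is proved in Appendix D.

### C. Symmetric hypothesis testing

The unconstrained symmetric exponent found in [2] is the Chernoff divergence, which is infinite when the supports are disjoint. Theorem 1 gives its growth rate too.

**Corollary 3.** *Let $\eta\in(0,1]$, and let $p$ and $q$ be arc-supported with disjoint supports. Then*

$$
\lim_{E\to\infty}\liminf_{n\to\infty}\frac{C_n(E)}E
=\lim_{E\to\infty}\limsup_{n\to\infty}\frac{C_n(E)}E
=\min\{R_\eta(p\|q),R_\eta(q\|p)\}.\tag{12}
$$

*For $\eta=1$, the corresponding upper limit for parallel strategies, which prepare all inputs in advance, is strictly smaller.*

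The proof is in Appendix E.

## IV. Examples of bosonic dephasing channels

Suppose that $q$ forbids a single arc $(-\gamma,\gamma)$, where $0<\gamma<\pi$. On this arc, (4) becomes

$$
\kappa_1(\phi)=2\pi\,\frac{\cos\phi-\cos\gamma}{\sin\gamma}.
$$

If $p$ is uniform, so that $\mathcal D_p$ dephases completely, then

$$
R_1(p\|q)=2(1-\gamma\cot\gamma).\tag{13}
$$

Without loss, testing complete dephasing against noise that fills a half circle therefore yields exactly two nats per photon at high energy.

For a second example, let $q$ be uniform on $[-\gamma,\gamma]$ and let $p$ be uniform on the slightly wider arc $[-\gamma-\Delta_0,\gamma+\Delta_0]$. As $\Delta_0\to0$, Proposition 2 gives

$$
R_1(p\|q)\sim\frac{\pi\Delta_0^2}{\gamma},\qquad\qquad
R_\eta(p\|q)\sim\frac{\pi^2\eta\,\Delta_0^3}{6(1-\eta)\gamma}\quad(\eta<1).\tag{14}
$$

Any fixed amount of loss changes the power of $\Delta_0$, although loss has no effect on the unconstrained limits of [2].

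## V. Optimality

In this section we prove Theorem 1(a) for $\eta=1$. The amplitude for accepting is a holomorphic function of the $n$ phase factors. If $\beta$ is small, this amplitude is small on average over $K^n$, and it must then decay quickly as the phase factors move into the disc. The rate of that decay is bounded by the photon number.

### A. An interpolation inequality

Applying a one-variable smallness estimate $n$ times would weaken its exponent at each step. The following operator inequality avoids this.

Let $T\geq0$ be a bounded operator on a Hilbert space, let $e$ be a vector, and let $\mu\in(0,1)$. Define

$$
M(x):=\sup\big\{|\langle e,f\rangle|^2:\|f\|\leq1,\ \langle f,Tf\rangle\leq x\big\},\qquad
m:=1+\|e\|^2+\mu\int_0^1\frac{M(x)}{x^{1+\mu}}\,dx.\tag{15}
$$

**Lemma 4.** *Let $(T_i,e_i)$, for $1\leq i\leq n$, be such pairs on spaces $\mathcal H_i$, with finite constants $m_i$. For $F\in\mathcal H_1\otimes\cdots\otimes\mathcal H_n\otimes\mathcal H$ and $\mathbf T:=T_1\otimes\cdots\otimes T_n\otimes I$,*

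$$
\big\|(\langle e_1|\otimes\cdots\otimes\langle e_n|\otimes I)F\big\|^2
\leq m_1\cdots m_n\,\langle F,\mathbf TF\rangle^{\mu}\,\|F\|^{2-2\mu}.\tag{16}
$$

*Proof.* Let $P_x$ be the spectral projection of $T$ onto $[0,x]$. Taking $f$ proportional to $P_xe$ shows that $\|P_xe\|^2\leq M(x)$. We also have $y^{-\mu}\leq1+\mu\int_0^1x^{-1-\mu}\,1_{y\leq x}\,dx$. By the spectral theorem, $e_i=T_i^{\mu/2}e_i'$ for some $e_i'$ with $\|e_i'\|^2\leq m_i$. The left side of (16) is therefore at most $m_1\cdots m_n\langle F,\mathbf T^\mu F\rangle$, and Hölder's inequality completes the proof. ∎

### B. Analytic continuation of an adaptive strategy

By enlarging the memory, we may take the initial state to be a unit vector $\psi$ and the adaptive operations to be isometries $V_1,\dots,V_{n-1}$. For $z^n\in\overline{\mathbb D}^{\,n}$, set

$$
\Psi(z^n):=z_n^{\hat n}V_{n-1}\cdots V_1z_1^{\hat n}\psi,\qquad F_j:=Q_j^{1/2}\Psi\quad(j=0,1).\tag{17}
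$$

These functions are continuous, and they are holomorphic in the interior. They satisfy $\|F_0\|^2+\|F_1\|^2=\|\Psi\|^2\leq1$, with equality on the torus.

When the phases are $\phi^n$, the strategy accepts with probability $t(\phi^n):=\|F_0(e^{-i\phi_1},\dots,e^{-i\phi_n})\|^2$. Hence $1-\alpha=\int p^{\otimes n}t$ and $\beta=\int q^{\otimes n}t$. We may assume that $N_p<\infty$. If $\beta=0$, the argument below applies with any positive number in place of $\beta$.

For a set $S$ of phases, write

$$
\omega_S(z):=\int_S\frac{d\theta}{2\pi}\,\frac{1-|z|^2}{|e^{-i\theta}-z|^2}
$$

for its harmonic measure, and put $a(\phi):=(\kappa_1(\phi)+\delta)/2$. We claim that for some $\lambda\in(0,1/2)$,

$$
\omega_K>\mu:=\lambda+\lambda^2\quad\text{on}\quad
X:=\big\{e^{-i\phi-a(\phi)(\lambda+iy)}:\phi\in[-\pi,\pi],\ |y|\leq\sqrt\lambda\big\}.\tag{18}
$$

If not, there are $\lambda_j\to0$ and violating points $z_j$ whose parameters $\phi_j$ converge to some $\phi$. Then $z_j\to e^{-i\phi}$ and $(1-|z_j|^2)/\lambda_j\to2a(\phi)$. Fatou's lemma gives

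$$
\liminf_j\frac{\omega_K(z_j)}{\lambda_j}\geq(\kappa_1(\phi)+\delta)\,W_K(\phi)>1,
$$

which is a contradiction.

Fix such a $\lambda$. Since $X$ is compact in $\mathbb D$ and $q>0$ almost everywhere on $K$, there is $q_0>0$ for which $S:=\{q\geq q_0\}$ satisfies $\min_X\omega_S>\mu$.

We apply Lemma 4 on the Hardy space $H^2$. Let $e$ represent evaluation at $z\in X$, and let $\langle f,Tf\rangle=\int_S|f(e^{-i\theta})|^2d\theta/2\pi$. If $\|f\|\leq1$ and $\langle f,Tf\rangle\leq x$, the boundary function $|f|^2x^{-1_S}$ has mean at most $2$. Bounding $\ln|f(z)|^2$ by its Poisson integral and using Jensen's inequality, we obtain

$$
M(x)\leq\frac{4}{1-|z|}\,x^{\omega_S(z)}.
$$

Hence $m$ is bounded on $X$. Moreover, $F_0$ has $H^2$ norm at most one, and $\langle F_0,\mathbf TF_0\rangle\leq(2\pi q_0)^{-n}\beta$. Lemma 4 now gives

$$
\|F_0\|^2\leq e^{-\mu L}\ \text{ on }X^n,\qquad L:=\ln\frac1\beta-C_0n,\tag{19}
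$$

where $C_0\geq0$ is independent of $n$ and of the strategy. If $L\leq0$ then (8) already holds, so assume that $L>0$.

### C. From decay to photon number

The next step is modeled on the Wigner–Smith time delay of scattering theory [14]. Let $E_i(\phi^n)$ be the mean photon number entering call $i$ when the phases are $\phi^n$. It depends only on $\phi_1,\dots,\phi_{i-1}$. Fix $\phi^n$ such that every $E_i$ is finite, write $a_i:=a(\phi_i)$, and restrict the functions (17) to the complex curve

$$
z_i=e^{-i\phi_i-a_i\zeta},\qquad \zeta=x+iy,\quad 0\leq x\leq\lambda.
$$

On this strip, consider

$$
\Xi:=e^{Lh}\|F_0\|^2+\|F_1\|^2,\qquad h:=\operatorname{Re}\big(\zeta+\zeta^3/\lambda\big)=x+\frac{x^3-3xy^2}{\lambda}.
$$

The function $\Xi$ is the squared norm of a holomorphic vector, so it is subharmonic. It is bounded because $h\leq\mu$.

On the line $x=0$ we have $\Xi=1$. On the line $x=\lambda$ we have $h=\mu-3y^2$, and hence $\Xi\leq2$: use (19) when $|y|\leq\sqrt\lambda$, and $h\leq0$ otherwise. The Phragmén–Lindelöf principle gives $\Xi\leq1+x/\lambda$ throughout the strip. Since $e^{Lh}\geq1+Lx$ on the real axis,

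$$
L\,\|F_0(x)\|^2\leq\frac1\lambda+\frac{1-\|\Psi(x)\|^2}{x}.\tag{20}
$$

To take the limit $x\downarrow0$, let $\psi_i(x)$ be the vector entering call $i$, and put $G_i:=e^{-a_ix\hat n}$. Telescoping gives

$$
1-\|\Psi(x)\|^2=\sum_i\big\|(I-G_i^2)^{1/2}\psi_i(x)\big\|^2,\qquad
\|\psi_i(x)-\psi_i(0)\|\leq\sum_{j<i}\|(I-G_j)\psi_j(0)\|.
$$

The last sum is $o(\sqrt x)$ by dominated convergence, because $(1-e^{-u})^2\leq u$ and each $E_j$ is finite. Also, $\|(I-G_i^2)^{1/2}\psi_i(0)\|^2\leq2a_ixE_i$. The limit of (20) is therefore

$$
L\,t(\phi^n)\leq\frac1\lambda+\sum_{i=1}^n\big(\kappa_1(\phi_i)+\delta\big)E_i(\phi^n).\tag{21}
$$

Integrate (21) against $p^{\otimes n}$. Since $E_i$ does not depend on $\phi_i$, we get

$$
(1-\alpha)L\leq\frac1\lambda+\big(R_1(p\|q)+\delta\big)N_p.
$$

This proves (8) with $C=C_0+1/\lambda$.

## VI. Attainability

We start with two facts that hold for every $\eta$. First, $\rho_p^E$ is a two-mode state with at most $2E$ photons on average, so its entropy is $O(\ln E)$ and

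$$
D(\rho_p^E\|\rho_q^E)=\operatorname{Tr}\big[\rho_p^E(-\ln\rho_q^E)\big]-O(\ln E).\tag{22}
$$

Second, for a state $\rho$, a unit vector $\psi$, and a measurable family of nonzero vectors $\chi_x$,

$$
\langle\psi|(-\ln\rho)|\psi\rangle+\ln2
\geq\int_0^1dx\,\langle\psi|(\rho+x)^{-1}|\psi\rangle
\geq\int_0^1dx\,\frac{|\langle\chi_x|\psi\rangle|^2}{\langle\chi_x|\rho|\chi_x\rangle+x\|\chi_x\|^2}.\tag{23}
$$

The first step uses $\int_0^1dx/(y+x)=\ln(1+y)-\ln y$, and the second is the Cauchy–Schwarz inequality.

### A. Squeezed-vacuum method

Let $\eta=1$. For $w\in\mathbb D$, write $|w\rangle:=\sqrt{1-|w|^2}\sum_mw^m|m,m\rangle$. A rotation by $\phi$ turns the probe (7) into $|w_\phi\rangle$, where $w_\phi:=re^{-i\phi}$. By (22) and Fatou's lemma, (9) follows once we show that for every $\phi\notin K$,

$$
\liminf_{E\to\infty}\frac1E\langle w_\phi|(-\ln\rho_q^E)|w_\phi\rangle\geq\kappa_1(\phi).\tag{24}
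$$

Obtain $K'$ by slightly extending each arc of $K$ at both ends, keeping $\phi\notin K'$. As $E\to\infty$,

$$
\omega_*:=\min_{\theta\in K}\omega_{K'}(w_\theta)\to1,\qquad
\epsilon_E:=\max_{\theta\in K}|\langle w_\phi|w_\theta\rangle|^2\to0,\qquad
E\,\omega_{K'}(w_\phi)\to W_{K'}(\phi).
$$

The map $\chi\mapsto\langle\chi|w\rangle/\sqrt{1-|w|^2}$ is antiunitary from the closed span of the vectors $|m,m\rangle$ onto $H^2$. For $x\in(0,1)$, multiply the image of $|w_\phi\rangle$ by an outer function of squared modulus $x^{\omega_{K'}/\omega_*}\leq1$. This produces a vector $\chi_x$ with $\|\chi_x\|\leq1$ and

$$
|\langle\chi_x|w\rangle|^2=x^{\omega_{K'}(w)/\omega_*}\,|\langle w_\phi|w\rangle|^2 .
$$

In particular, $\langle\chi_x|\rho_q^E|\chi_x\rangle\leq x\epsilon_E$. Then (23) yields

$$
\langle w_\phi|(-\ln\rho_q^E)|w_\phi\rangle+\ln2
\geq\frac1{1+\epsilon_E}\int_0^1x^{\omega_{K'}(w_\phi)/\omega_*-1}\,dx
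=\frac{\omega_*}{(1+\epsilon_E)\,\omega_{K'}(w_\phi)}.
$$

Divide by $E$, let $E\to\infty$, and then shrink $K'$ to $K$. This proves (24), and so Theorem 1 holds for $\eta=1$. In this case the retained mode is unnecessary, since the single-mode probe $\sqrt{1-r^2}\sum_mr^m|m\rangle$ gives isometrically equivalent outputs.

### B. Comparison of methods

Both methods of [2] are optimal at unlimited energy. Here we compare their exponents per photon with $R_\eta$.

*Photon-number superposition.* In the example (13), let $q$ be uniform on $K$, and use the probe $d^{-1/2}\sum_{m<d}|m\rangle$, for which $E=(d-1)/2$. The outputs are $I/d$ and $\mathsf T_d/d$, where $\mathsf T_d$ is the Toeplitz matrix of $2\pi q$. Their relative entropy is $-d^{-1}\ln\det\mathsf T_d$. Widom's asymptotic formula $\ln\det\mathsf T_d\sim d^2\ln\cos(\gamma/2)$ [15] shows that this probe yields $-2\ln\cos(\gamma/2)$ per photon, even with the best measurement.

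*Coherent states with heterodyne detection.* For fixed phases $\phi$ and $\theta$, the outcomes are Gaussians with relative entropy $\eta E|e^{i\phi}-e^{i\theta}|^2$. Cut $K$ into finitely many short arcs. For each $\phi$, keep only the part of $q$ on the nearest one, at a cost that is bounded in $E$. Convexity of $D$ then bounds the rate per photon by $4\eta\int p\,\sin^2(\Delta/2)$.

For the half circle with uniform $p$ and $q$ and no loss, the rates are as follows.

| Method | Nats per photon |
|---|---|
| Coherent state, heterodyne detection | at most $1-2/\pi\approx0.36$ |
| Photon-number superposition, best measurement | $\ln2\approx0.69$ |
| Two-mode squeezed vacuum, best measurement | $2$ (optimal) |

A better receiver does not in general make coherent probes optimal. Consider any strategy whose inputs are coherent states with classically chosen amplitudes, allowing adaptivity and joint measurements. Multiplying the amplitudes by $\sqrt{\eta/\eta'}$ reproduces its outputs at any other transmissivity $\eta'$. It therefore obeys (8) with $\eta R_{\eta'}/\eta'$ in place of $R_\eta$.

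In the example (14), take $\Delta_0\to0$ and then $\eta'\to0$. The squeezed vacuum outperforms all such strategies by a factor that is asymptotically at least $1/(1-\eta)$. For $\eta=1$ the factor is unbounded.

## VII. Bosonic dephasing and loss

We now prove Theorem 1(a) and (b) for $\eta<1$. Both arguments condition on the number $k$ of lost photons, a familiar device in lossy interferometry [16]. For $z=|z|e^{-i\phi}\in\mathbb D$, loss of transmissivity $|z|^2$ combined with rotation by $\phi$ has Kraus operators $(1-|z|^2)^{k/2}A_k(z)$, where

$$
A_k(z):=\sum_{m\geq0}\binom{m+k}{k}^{1/2}z^m\,|m\rangle\langle m+k|,\qquad k=0,1,\dots\tag{25}
$$

Each $A_k(z)$ is bounded and depends holomorphically on $z$.

### A. Optimality

Purify the strategy as in Section V. For a sequence $\mathbf k=(k_1,\dots,k_n)$, put

$$
F_{\mathbf k}(z^n):=Q_0^{1/2}A_{k_n}(z_n)V_{n-1}\cdots V_1A_{k_1}(z_1)\psi,\qquad
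t_{\mathbf k}(z^n):=\|F_{\mathbf k}(z^n)\|^2\prod_i(1-|z_i|^2)^{k_i}.
$$

Here $t_{\mathbf k}$ is the probability that the losses are $\mathbf k$ and the strategy accepts. Hence $\sum_{\mathbf k}t_{\mathbf k}\leq1$ on all of $\mathbb D^n$.

Let $\mathcal B_k$ be the space of holomorphic functions on $\mathbb D$ with norm given by $\|f\|^2=\pi^{-1}\int_{\mathbb D}|f|^2(1-|z|^2)^kd^2z$. Let $e_{k,\phi}\in\mathcal B_k$ represent the functional $f\mapsto(1-\eta)^{k/2}f(z_\phi)$, and set

$$
T_k:=\int d\theta\,q(\theta)\,|e_{k,\theta}\rangle\langle e_{k,\theta}|.
$$

Let $M_k(\phi,x)$ and $m_k(\phi)$ be the quantities (15) for the pair $(T_k,e_{k,\phi})$. Lemma 5 in Appendix B provides $\mu\in(0,1)$ and $C'$ such that every $m_k(\phi)$ is finite and

$$
\int d\phi\,p(\phi)\ln m_k(\phi)\leq\mu k\Big(\int d\phi\,p(\phi)\,\tau(z_\phi)+\delta\Big)+C'\qquad\text{for all }k\geq0.\tag{26}
$$

Regard $F_{\mathbf k}$ as a vector in $\mathcal B_{k_1}\otimes\cdots\otimes\mathcal B_{k_n}\otimes\mathcal H$, where $\mathcal H$ is the final Hilbert space of the strategy. Averaging $\sum_{\mathbf k}t_{\mathbf k}$ over $\mathbb D^n$, and then against $q^{\otimes n}$, gives respectively

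$$
\sum_{\mathbf k}\|F_{\mathbf k}\|^2\leq1,\qquad
\sum_{\mathbf k}\big\langle F_{\mathbf k},(T_{k_1}\otimes\cdots\otimes T_{k_n}\otimes I)F_{\mathbf k}\big\rangle=\beta.
$$

Apply Lemma 4 to each $F_{\mathbf k}$, and then apply Hölder's inequality to the sum over $\mathbf k$. For every $\phi^n$ we find

$$
\sum_{\mathbf k}t_{\mathbf k}(z_{\phi_1},\dots,z_{\phi_n})\,e^{-Y}\leq\beta^\mu,\qquad Y:=\sum_i\ln m_{k_i}(\phi_i)\geq0.\tag{27}
$$

Now treat the phases, the losses, and the decision as random variables under the null hypothesis. Averaging (27) and using Jensen's inequality conditionally on acceptance, we get

$$
\beta^\mu\geq\mathbb E\big[1_{\rm accept}\,e^{-Y}\big]\geq(1-\alpha)\exp\Big(-\frac{\mathbb EY}{1-\alpha}\Big).
$$

It follows that $\mu(1-\alpha)\ln(1/\beta)\leq\mathbb EY+1$.

The loss $k_i$ is independent of the phase $\phi_i$, because its law is determined by the input to call $i$. Also, $\mathbb E\sum_ik_i=(1-\eta)N_p$. Hence (26) gives

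$$
\mathbb EY\leq\mu\big(R_\eta(p\|q)+\delta\big)N_p+C'n,
$$

and (8) follows.

### B. Attainability

The $k$th Kraus operator sends the probe (7) to $\sqrt{P_k}\,|k,rz_\phi\rangle$, where

$$
|k,w\rangle:=(1-|w|^2)^{(k+1)/2}\sum_{m\geq0}\binom{m+k}{k}^{1/2}w^m|m+k,m\rangle.\tag{28}
$$

The distribution $(P_k)_k$ does not depend on $\phi$, and its mean is $(1-\eta)E$. Different values of $k$ occupy orthogonal sectors, so the retained mode reveals how many photons were lost. Thus $\rho_q^E=\bigoplus_kP_k\rho_{q,k}$, where $\rho_{q,k}$ is the $q$-mixture of the states $|k,rz_\theta\rangle$. Since $P_k\leq1$, (22) gives

$$
D(\rho_p^E\|\rho_q^E)\geq\int d\phi\,p(\phi)\sum_kP_k\Lambda_k(\phi)-O(\ln E),\qquad
\Lambda_k(\phi):=\langle k,rz_\phi|(-\ln\rho_{q,k})|k,rz_\phi\rangle\geq0.
$$

Fix $\phi\notin K$ and $0<s<\tau(z_\phi)$. For all large $E$ and all $k\geq1$, Lemma 6 in Appendix C gives a vector $\chi$ with

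$$
\big\|\chi-|k,rz_\phi\rangle\big\|\leq\epsilon_k,\qquad\langle\chi|\rho_{q,k}|\chi\rangle\leq Ce^{-ks}.\tag{29}
$$

Here $\epsilon_k\to0$, and neither $\epsilon_k$ nor $C$ depends on $E$. Taking $\chi_x=\chi$ in (23), we obtain for large $k$ that

$$
\Lambda_k(\phi)\geq\Big(\frac{1-\epsilon_k}{1+\epsilon_k}\Big)^2(ks-\ln C)-\ln2.
$$

Therefore $\liminf_{E\to\infty}E^{-1}\sum_kP_k\Lambda_k(\phi)\geq(1-\eta)s$. Letting $s\uparrow\tau(z_\phi)$ and applying Fatou's lemma proves (9). This completes the proof of Theorem 1.

## VIII. Conclusion

When $q$ is arc-supported and $p$ leaves its support, the infinite exponent of the unconstrained theory resolves into a finite rate per photon. We have found this rate for every $\eta\in(0,1]$. It depends on $q$ only through its support, and one Gaussian probe attains it for all such pairs. Unlike the unconstrained limits, it is sensitive to loss, and coherent probes do not attain it in general.

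Our results concern the leading order in $E$, and we have not determined the next term. The measurement comes from the quantum Stein lemma, so an explicit optimal receiver remains to be found. It is also open what replaces the flow (5) when thermal noise is present, since the squeezed vacuum then no longer reveals the number of lost photons.

## Appendix A: Properties of the obstacle problem

Here $\eta<1$. We use three facts about subharmonic functions.

**(P1)** Let $u$ be the supremum of a family, or the upper limit of a sequence, of subharmonic functions that are locally uniformly bounded above. Then its upper semicontinuous regularization $u^*$ is subharmonic, possibly $\equiv-\infty$. Moreover, $u^*=u$ outside a polar set, and hence almost everywhere on $\Gamma$ [17, Secs. 3.2 and 3.4].

**(P2)** If a subharmonic function on $\mathbb D$ is at most $c$ almost everywhere on $\Gamma$, then it is at most $c$ on all of $\Gamma$. Indeed, if an $F_\sigma$ set is thin at a point, its distances from that point form a set of finite logarithmic measure near zero [17, Sec. 5.4]. A subset of $\Gamma$ of full length is therefore non-thin at every point of $\Gamma$.

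**(P3)** Fix $r_1\in(\sqrt\eta,1)$. There is $c_0\in(0,1)$ such that every subharmonic $h$ on $\mathbb D$ with $h\leq0$ on $|z|\leq r_1$ satisfies

$$
\max_\phi h(z_\phi)\leq c_0\int_{-\pi}^{\pi}\frac{d\theta}{2\pi}\,h(z_\theta).
$$

To see this, note that the Poisson inequality bounds $h$ on $|z|=\sqrt\eta/2$ by one third of the integral, and that $\max_{|z|=\varrho}h$ is convex in $\ln\varrho$.

By (P1) and (P2), the regularized supremum of $\mathcal U_s$ belongs to $\mathcal U_s$. Thus $\Phi-v_s\in\mathcal U_s$, and $v_s$ is lower semicontinuous. It is nondecreasing in $s$, and $v_0=0$ because $\Phi$ is subharmonic. It follows that $\tau$ is upper semicontinuous and vanishes on $\Gamma$.

Applying (P3) to $h=\Phi-v_s-\Phi(r_1)$ shows that $\min_\phi v_s(z_\phi)>0$ for large $s$. Hence $\kappa_\eta$ is bounded.

Finally, the harmonic function $u(z)=\ln\big[(1-\eta)/|1-\bar z_\phi z|^2\big]$ lies below $\Phi$ and touches it at $z_\phi$. Evaluating $\Phi-u$ on $\Gamma$ gives

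$$
\kappa_\eta(\phi)\geq(1-\eta)\ln\Big(1+\frac{4\eta\sin^2(\Delta(\phi)/2)}{(1-\eta)^2}\Big),
$$

which is positive outside $K$.

## Appendix B: Calculations for optimality with loss

**Lemma 5.** *For every $\delta>0$ there are $\mu\in(0,1)$ and $C'$ such that all $m_k(\phi)$ are finite and (26) holds.*

*Proof.* The reproducing kernel of $\mathcal B_k$ shows that $\|f\|\leq1$ implies

$$
|f(z)|^2\leq(k+1)(1-|z|^2)^{-k-2}.\tag{B1}
$$

It also gives $\|e_{k,\phi}\|^2=(k+1)/(1-\eta)^2$.

*Step 1: a uniform bound.* Choose $q_0>0$ such that $S=\{q\geq q_0\}$ has positive length $|S|$. Let $\|f\|\leq1$ and $\langle f,T_kf\rangle\leq x$. By (B1), there is a constant $C_1>1$ such that $h:=\ln|f|^2-(k+1)\ln C_1$ is nonpositive on $|z|\leq r_1$. Jensen's inequality gives

$$
\int_{-\pi}^{\pi}d\theta\,h(z_\theta)\leq\int_Sd\theta\,\ln|f(z_\theta)|^2\leq|S|\ln\frac{x}{q_0|S|(1-\eta)^k}.
$$

By (P3), there are $C_2>1$ and $c\in(0,1)$ such that

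$$
M_k(\phi,x)\leq C_2^{k+1}x^c\qquad\text{for all }k\geq0,\ \phi,\ \text{and }x\in(0,1].\tag{B2}
$$

*Step 2: the sharp exponent.* We claim that for fixed $\phi$ and $s\geq0$,

$$
\limsup_{k\to\infty}\frac1k\ln M_k(\phi,e^{-ks})\leq-v_s(z_\phi).\tag{B3}
$$

Choose $f_k$ attaining at least half of the supremum $M_k(\phi,e^{-ks})$, and put $u:=\limsup_kk^{-1}\ln|f_k|^2$. By (B1), the functions in this upper limit are locally uniformly bounded above, and $u^*\leq\Phi$.

The series $\sum_{k\geq1}k^{-2}e^{ks}(1-\eta)^k|f_k(z_\theta)|^2$ has finite integral against $q$, so it converges for almost every $\theta\in K$. Hence $u\leq-\ln(1-\eta)-s=\Phi-s$ almost everywhere on $\Gamma$. By (P1) and (P2), $u^*\in\mathcal U_s$. Therefore $u(z_\phi)\leq\Phi(z_\phi)-v_s(z_\phi)$, which is (B3).

*Step 3: integration.* Let $\mu\leq c/2$ and $s_*:=(2/c)\ln C_2$. By (B2), $\ln m_k(\phi)=O(k+1)$ uniformly in $\phi$. The same bound shows that the range $x\leq e^{-ks_*}$ contributes at most $C_2$ to the integral term in (15). The remaining range contributes

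$$
\mu k\int_0^{s_*}ds\,e^{\mu ks}M_k(\phi,e^{-ks}).
$$

Partition $[0,s_*]$ into short intervals, use the monotonicity of $M_k$ in $x$, and apply (B3) at the partition points. As the mesh tends to zero, we obtain

$$
g_\mu(\phi):=\limsup_{k\to\infty}\frac{\ln m_k(\phi)}{\mu k}\leq\sup_{0\leq s\leq s_*}\Big(s-\frac{v_s(z_\phi)}{\mu}\Big)\leq s_*.
$$

If $s_1>\tau(z_\phi)$, then $v_s(z_\phi)\geq v_{s_1}(z_\phi)>0$ for all $s\geq s_1$. Hence $\limsup_{\mu\to0}g_\mu(\phi)\leq\tau(z_\phi)$.

By the reverse Fatou lemma, we can fix $\mu$ with $\int p\,g_\mu<\int d\phi\,p(\phi)\tau(z_\phi)+\delta$. A second use of that lemma, now in $k$, gives (26) for large $k$. The constant $C'$ covers the remaining values. ∎

## Appendix C: Calculations for the squeezed-vacuum method with loss

**Lemma 6.** *Let $0<s<\tau(z_\phi)$. There are $r_0<1$, a constant $C$, and a sequence $\epsilon_k\to0$ such that, for all $r\in[r_0,1)$ and $k\geq1$, some vector $\chi$ in sector $k$ satisfies (29).*

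We cut off the ideal state and correct it by solving a $\bar\partial$ equation with an extremal weight, as in Berman's analysis of Bergman kernels [18]. We use Hörmander's theorem [19, Theorem 4.4.2] in the following form: if $\varphi$ is subharmonic on $\mathbb D$ and $\int|b|^2e^{-\varphi}<\infty$, then $\bar\partial g=b$ has a solution with $\int|g|^2e^{-\varphi}\leq4\int|b|^2e^{-\varphi}$.

*Proof. Step 1: the weight.* Choose $s'\in(s,\tau(z_\phi))$ and write $v:=v_{s'}$. Then $v(z_\phi)=0$, and $\{v>s\}$ is an open set containing $\Gamma$. Let $U$ be an open neighborhood of $\Gamma$ with compact closure in $\{v>s\}$.

Every automorphism $h$ of $\mathbb D$ close enough to the identity maps $U$ into $\{v>s\}$. The points $h^{-1}(z_\phi)$ for these automorphisms cover a disc $B$ centered at $z_\phi$. Since $\Phi-\Phi\circ h$ is harmonic, each $\Phi-v\circ h$ is subharmonic. By (P1), their regularized supremum $u$ is subharmonic, and

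$$
u\leq\Phi\ \text{ on }\mathbb D,\qquad u=\Phi\ \text{ on }B,\qquad u\leq\Phi-s\ \text{ on }U.\tag{C1}
$$

In particular, $B$ and $U$ are disjoint.

*Step 2: the vector.* Put $d\nu_k:=(k/\pi)(1-|w|^2)^{k-1}d^2w$. The map

$$
\chi\mapsto f(w):=(1-|w|^2)^{-(k+1)/2}\langle\chi|k,w\rangle
$$

is antiunitary from sector $k$ onto the holomorphic functions in $L^2(\nu_k)$. Let $f_0$ be the image of $|k,rz_\phi\rangle$. The measure $|f_0|^2\nu_k$ is the image of $\nu_k$ under an automorphism taking $0$ to $rz_\phi$, and $\nu_k(|w|>\varrho)=(1-\varrho^2)^k$.

Let $\xi$ be a smooth cutoff with values in $[0,1]$, supported in $B$ and equal to one near $z_\phi$. By the preceding remark, $(1-\xi)f_0$ and $f_0\bar\partial\xi$ tend to zero in $L^2(\nu_k)$ as $k\to\infty$, uniformly for $r$ close to one.

Apply Hörmander's theorem with $\varphi=(k-1)u$ and $b=f_0\bar\partial\xi$. Since $u=\Phi$ on $B$, the solution satisfies

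$$
\int|g|^2e^{(k-1)(\Phi-u)}\,d\nu_k\leq4\int|f_0\bar\partial\xi|^2\,d\nu_k\to0.\tag{C2}
$$

The function $f:=\xi f_0-g$ is holomorphic. Let $\chi$ be the corresponding vector. Since $u\leq\Phi$, we have $\|f-f_0\|\to0$, which is the first half of (29).

*Step 3: smallness on the arcs.* On $U$ we have $f=-g$, so (C1) and (C2) give $\int_U|f|^2d\nu_k=O(e^{-ks})$. There is a fixed $\varrho>0$ such that, for $r$ close to one and all $\theta\in K$, the set $U$ contains the image of $\{|w|<\varrho\}$ under an automorphism taking $0$ to $rz_\theta$. The mean-value inequality, transported by this automorphism, gives

$$
|\langle\chi|k,rz_\theta\rangle|^2\leq\frac{1}{\nu_k(|w|<\varrho)}\int_U|f|^2\,d\nu_k\leq\varrho^{-2}\int_U|f|^2\,d\nu_k.
$$

Averaging against $q$ proves the second half of (29). ∎

## Appendix D: Derivation of the rate near an endpoint

We prove Proposition 2 for $\eta<1$ by solving the planar flow from a half-line, using the classical hodograph method, and comparing it with (5).

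*The half-line solution.* For $\operatorname{Im}\sigma>0$, define

$$
\zeta(\sigma)=x+iy:=\frac1\pi\int_{-1}^1\frac{t\,dt}{t-\sigma}.
$$

Then $|y|\leq1$, and the values on the boundary of the first quadrant are as follows.

- For $\sigma=t\in(0,1)$, we have $\zeta=\frac2\pi(1-t\operatorname{artanh}t)+it$.
- For $\sigma=t>1$, the value $\zeta=\frac2\pi(1-t\operatorname{arcoth}t)$ increases from $-\infty$ to $0$.
- As $\sigma$ descends the imaginary axis, $\zeta$ increases from $0$ to $2/\pi$.

By the argument principle and reflection, $\zeta$ maps the upper half-plane conformally onto

$$
\Omega:=\Big\{|y|<1,\ x<\tfrac2\pi(1-y\operatorname{artanh}y)\Big\}\setminus(-\infty,0].
$$

Let $\sigma(\zeta)$ be the inverse map, and set $V:=y^2/2+\operatorname{Re}\int i\sigma\,d\zeta$ on $\Omega$. Then

$$
\nabla^2V=1,\qquad V_x=-\operatorname{Im}\sigma<0,\qquad V_y=y-\operatorname{Re}\sigma.
$$

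On the curved boundary $\sigma=y$, so $\nabla V$ vanishes there. Normalize $V$ to vanish on that curve, and extend it by zero beyond the curve. This extension is $C^1$ across the curve, and $V>0$ in $\Omega$ because $V_x<0$.

Near the tip of the slit, $\sigma=O(|\zeta|^{-1/2})$. Hence $V$ extends continuously to the slit, where it is constant because $\sigma$ is real. As $x\to-\infty$ we have $\sigma\to\operatorname{sgn}y$, and so $V\to(1-|y|)^2/2$. Thus $0\leq V\leq1/2$, with $V=1/2$ on the slit. The function $y^2/2-V$ is subharmonic off the slit and attains its minimum on the slit, so it is subharmonic on $\mathbb C$.

*Rescaling.* Use the coordinate $z=\sqrt\eta\,e^{-i\zeta}$, in which $\Gamma$ becomes the subset $K$ of the real axis. Then $\Phi=-\ln(1-\eta e^{2y})$, and its Laplacian at $y=0$ equals

$$
b:=\frac{4\eta}{(1-\eta)^2}.
$$

For $b'>0$ and small $s$, put $\ell:=\sqrt{2s/b'}$ and $\widetilde V(\zeta):=2sV(\zeta/\ell)$. This function equals $s$ on the slit and has Laplacian $b'$ in $\ell\Omega$.

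*Lower bound.* Take $b'<b$. To each component $[\theta_1,\theta_2]$ of $K$, assign the function $\min\{\widetilde V(\zeta-\theta_2),\widetilde V(\theta_1-\zeta)\}$. For small $s$, these functions have disjoint supports, near which $\nabla^2\Phi\geq b'$. Their sum $v$ therefore satisfies $\Phi-v\in\mathcal U_s$. It vanishes at the phases with $\Delta=2\ell/\pi$, and at these phases

$$
\tau(z_\phi)\geq s=\frac{\pi^2}{8}\,b'\Delta^2.
$$

*Upper bound.* Take $b'>b$. After a rotation and possibly a reflection, the endpoint under study is $0$ and $K\supseteq[-d,0]$ for some $d>0$. For small $s$, the function $\widetilde V-v_s$ is subharmonic in $\ell\Omega\cap\{x>-d\}$ and upper semicontinuous on the closure. It is nonpositive on the slit and on the curved boundary, and it is at most $s$ on the line $x=-d$. Since $\cos1>1/2$, the maximum principle gives

$$
\widetilde V-v_s\leq2s\,e^{-(x+d)/\ell}\cos(y/\ell).
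$$

Fix $\xi\in(0,2/\pi)$. At the phase $\Delta=\xi\ell$, we get $v_s\geq2s\,(V(\xi)-e^{-d/\ell})>0$ for small $s$. Hence $\tau(z_\phi)\leq s=b'\Delta^2/(2\xi^2)$.

Letting $b'\to b$ and $\xi\to2/\pi$ shows that $\tau(z_\phi)\sim\pi^2b\Delta^2/8$. Multiplying by $1-\eta$ gives (11). ∎

## Appendix E: Symmetric hypothesis testing

We prove Corollary 3.

*Optimality.* Along any sequence of strategies with a positive symmetric exponent, both errors tend to zero. Applying (8), and then applying it with $p$ and $q$ exchanged, gives the upper bound in (12).

*Attainability.* We use the guess-and-confirm idea of sequential testing [20, 21]. Send the probe (7), with energy $E-1$, in the first $n-1$ calls. Use $\lfloor\sqrt n\rfloor$ of the outputs to guess the hypothesis. On the others, run a Stein test whose null hypothesis is the guess.

If this test accepts, report the guess and send vacuum in the last call. By (9), the probability of confirming a wrong guess can be given the exponent $E\min\{R_\eta(p\|q),R_\eta(q\|p)\}-o(E)$.

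If the test does not accept, use the last call to send a coherent state with $An$ photons, where $A$ is a constant, and decide by heterodyne detection. The supports are a positive distance apart, so this decision errs with probability at most $e^{-cAn}$ for some $c=c(\eta,p,q)>0$. For each $E$, choose $A$ so that $cA$ exceeds the exponent above.

Under either hypothesis, the coherent state is sent with probability tending to zero as $n\to\infty$. Its mean cost is thus $o(n)$, and the energy constraint holds for large $n$. This proves (12).

*Parallel strategies.* Let $\eta=1$. By (4), $\kappa_1$ is real-analytic and nonconstant on each gap. So there is an arc $J$ with $p(J)>0$ such that the conditional density $p'$ of $p$ on $J$ satisfies $R_1(p'\|q)<R_1(p\|q)$.

For a parallel strategy, $N_{p'}=N_p$, and the type I error under $p'$ is at most $p(J)^{-n}\alpha$. If the symmetric exponent exceeds $-\ln p(J)$, this error tends to zero. Then (8), applied to $p'$ and $q$, bounds the exponent by $(R_1(p'\|q)+\delta)E+C$. The parallel rate per photon is therefore at most $R_1(p'\|q)$, which is strictly less than $R_1(p\|q)$. Exchanging $p$ and $q$ shows that it is also strictly less than $R_1(q\|p)$. ∎
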